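# An Empirical PAC-Bayesian Chaining Bound with Leading Constant One

Claude

*Autonomous unpublished manuscript*

## Abstract

Audibert and Bousquet (2007) bound the generalization gap of a randomized predictor by a sum, over the levels of a chain, of terms that combine a Kullback-Leibler divergence and a distance. Their bound involves an unobserved second sample, and they left open the problem of making it empirical. We solve this problem for chains fixed in advance, with a bound whose leading term is optimal for every data distribution. Although computed from the training sample alone, it matches, up to a factor $1+O(\varepsilon)$, every valid concave bound based on the divergences and variances of the levels, including bounds that know the distribution. The price is an iterated logarithm per level in the confidence term, and corrections proportional to the divergences divided by $\varepsilon n$. We show that no empirical bound can avoid a term of order divergence over $n$. Levels that depend on the second sample can be appended to the chain, so our theorems contain the original ones.

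**Keywords:** PAC-Bayesian bounds, generic chaining, data-dependent bounds, Lindeberg method

## 1. Introduction

A predictor selected from the data fits those data better than it fits the population. PAC-Bayesian bounds (McAllester, 1999) measure this effect by a divergence from a prior. Generic chaining (Talagrand, 2021) measures it through successive approximations of the predictor. Audibert and Bousquet (2007) joined the two by applying a PAC-Bayesian inequality to each link of a chain and adding the results.

They left three matters open: how to remove the second sample from the bound, how to relate the bound to Rademacher averages, and how to choose the approximations. There is also a question of accuracy. A sum over links ignores the correlations between functions at the same level, and it treats all levels as if they could be at their worst simultaneously.

We replace the sum by the value of a single optimization problem. Pair up the training points and attach a random sign to each pair. Then ask how well a learner can correlate with the signs if, at every level, it may spend as much divergence and variance as the posterior under study. We prove that this value, enlarged by a factor close to one and by a remainder, bounds the generalization gap. We also prove a converse with a factor close to one.

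The proof replaces observations by signs, one pair at a time, inside a free energy that has one temperature per level. The main step is to show that this free energy is quadratic up to a small *relative* error, and that the error does not accumulate along the chain.

Section 2 sets up the notation and reviews earlier bounds. Section 3 states the results, and Section 4 works out their consequences. The main proofs are in the appendices.

## 2. A Survey of Previous Results

### 2.1 Notation

**Samples.** Let $Z_1,\dots,Z_n$ and $Z'_1,\dots,Z'_n$ be independent with law $P$. The two empirical measures are $P_n$ and $P'_n$, their average is $P_{2n}$, and $\mathbb E'$ integrates out the second sample. We take $n=2m$ even, discarding one observation if necessary. For a function $u$, put
$$\partial_i u=u(Z_{2i})-u(Z_{2i-1}),\qquad 1\le i\le m .$$
The variables $\sigma_1,\dots,\sigma_m$ are uniform random signs, independent of one another and of the samples.

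**Chains.** Let $\mathcal F$ be a class of $[0,1]$-valued functions, with $(f,z)\mapsto f(z)$ measurable. Let $\mathcal A_0=\{\mathcal F\},\mathcal A_1,\dots$ be nested measurable partitions, each either countable or made of all the singletons. The $\sigma$-field $\mathcal B_j$ is generated by $\mathcal A_j$ in the first case, and is the full $\sigma$-field in the second. Each cell has a representative, and $p_j(f)$ is the representative of the cell of $\mathcal A_j$ containing $f$. The root $f_0=p_0(f)$ is non-random. The *links* are
$$h_j(f)=p_j(f)-p_{j-1}(f).$$

**Measures.** We write $\rho u$ for the integral of $u$ under $\rho$, and $K$ for the Kullback-Leibler divergence. The divergence between the restrictions of $\rho$ and $\pi$ to $\mathcal B_j$ is $K_j(\rho,\pi)$. We use the variational formula
$$\log\pi e^u=\sup_\rho\{\rho u-K(\rho,\pi)\}. \tag{1}$$
Together with Markov's inequality, it gives the basic PAC-Bayesian statement:
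$$\mathbb E\,\pi e^u\le1\quad\Longrightarrow\quad \mathbb P\big(\forall\rho:\ \rho u\le K(\rho,\pi)+x\big)\ge1-e^{-x}. \tag{2}$$
The letter $C$ denotes absolute constants.

### 2.2 The Setting for Error Bounds

We seek bounds that hold on one event for all posteriors $\rho$. In induction the quantity to bound is $\rho(P-P_n)(f-f_0)$, and $\rho$ may depend on the training sample. In transduction it is $\rho(P'_n-P_n)(f-f_0)$, and $\rho$ may depend on both samples. A bound is *empirical* if it involves neither $P$ nor the second sample. An *oracle* bound may depend on $P$ in any way.

### 2.3 Previous Error Bounds

**The bound of Audibert and Bousquet.** Choose a prior $\pi^{(j)}$ for each level. The priors, partitions and representatives may depend on both samples, provided that they are invariant under each exchange $Z_i\leftrightarrow Z'_i$. Put
$$\widetilde K_j=K_j(\rho,\pi^{(j)})+\log\frac{j(j+1)}\beta,\qquad d_j^2=\rho P_{2n}h_j^2,$$
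$$\psi(K,d^2)=\sqrt{Kd^2}+\sqrt{d^2/K}\,\log\log(4e^2K/d^2),\qquad \psi(K,0)=0 .$$
With $\Delta_j(f)=(P'_n-P_n)(f-p_j(f))$, consider the conditions
$$\text{(T)}\quad \limsup_j\sup_f\Delta_j(f)\le0\ \text{ a.s.},\qquad\qquad \text{(I)}\quad\limsup_j\sup_f\mathbb E'\Delta_j(f)\le0\ \text{ a.s.}$$
Their Theorem 3 states that under (I), for $\beta\le0.73$, with probability at least $1-\beta$,
$$\rho(P-P_n)(f-f_0)\le\frac{3.7}{\sqrt n}\sum_{j\ge1}\psi(\mathbb E'\widetilde K_j,\mathbb E'd_j^2). \tag{3}$$
Their Theorem 2 is the transductive analogue, without $\mathbb E'$ and with the constant $2\sqrt2e^{1/4}>3.6$. Even for a fixed chain, (3) depends on $P$ through the distances.

**Other chains.** Asadi et al. (2018), Zhou et al. (2022) and Clerico et al. (2022) developed chained information bounds. Chu and Raginsky (2023) replaced partitions by couplings. Li and Xu (2026) bound the gap at each function by an integral involving prior masses of balls, in a metric built from $P+P_n$. Related pointwise bounds are due to Xu (2026) and Hu and Simchi-Levi (2026). In their general inductive forms, these bounds involve population quantities.

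**Two-sided estimates.** Liu (2025, 2026) characterized the largest expected value of a Gaussian process at a random index with a prescribed law, with or without an information constraint. Liu and Zadik (2026) treated Bernoulli processes with a prescribed index law. These characterizations hold up to universal factors.

**Empirical bounds.** Tolstikhin and Seldin (2013) and Mhammedi et al. (2019) gave single-level PAC-Bayesian bounds with empirical second-order terms. Kakade et al. (2008) and Yang et al. (2019) derived PAC-Bayesian bounds from Rademacher averages over divergence balls, an idea from which our complexity term descends. Comparing two halves of the sample is the maximal discrepancy method of Bartlett et al. (2002). Arguments through classical symmetrization lose a constant factor.

**Resampling.** The bootstrap can avoid this loss for suprema over finite or VC-type classes (Chernozhukov et al., 2016). See Chernozhukov et al. (2026) for recent Gaussian approximation bounds. Deng (2020) showed that a slight inflation of the bootstrap quantile of a maximum greatly improves its coverage guarantee. We use inflation in the same spirit. These results do not treat posteriors with a separate divergence at each level.

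### 2.4 Summary

We want a bound that adapts to the posterior at every level, is empirical, and has the right leading constant for every $P$. To our knowledge, no earlier result has all three properties.

## 3. Main Results

Fix $0<\beta\le2/e$, $0<\varepsilon\le1/10$ and a non-random prior $\pi$. Throughout,
$$c=1+\varepsilon .$$
Call $J\ge0$ a *fixed depth* if the partitions and representatives of levels $0,\dots,J$ are non-random. Deeper levels may depend on both samples as in Section 2.3.

Let $J\ge1$ be a fixed depth, and put $g=p_J(f)-f_0$. Define the following functions of $f$:
$$X=(P-P_n)g,\qquad v_j=\operatorname{Var}_P h_j,$$
$$R=\frac1n\sum_{i=1}^m\sigma_i\,\partial_ig,\qquad \hat v_j=\frac1n\sum_{i=1}^m(\partial_ih_j)^2 .$$
Thus $\hat v_j$ is an unbiased estimate of $v_j$.

**Definition 1.** *Let $Y_\omega$ be a function on $\mathcal F$ depending on a random element $\omega$ with law $\mu$, and let $u_1,\dots,u_J$ be nonnegative functions on $\mathcal F$. A* strategy *consists of a law $Q$ for $\omega$ and a Markov kernel $\omega\mapsto\nu_\omega$ into $\mathcal F$. Its* gain *is $\mathbb E_Q\nu_\omega Y_\omega$. It respects the* budget *$\kappa=(a,k,w)\in[0,\infty)^{1+2J}$ if its* costs *satisfy*
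$$K(Q,\mu)\le a,\qquad \mathbb E_QK_j(\nu_\omega,\pi)\le k_j,\qquad \mathbb E_Q\nu_\omega u_j\le w_j\qquad(1\le j\le J).$$
*The supremum of the gain over these strategies is denoted by $\Gamma(Y,u;\kappa)$.*

We use two instances:
$$G(\kappa)=\Gamma(X,v;\kappa),\qquad \widehat G(\kappa)=\Gamma(R,\hat v;\kappa).$$
In the first, $\omega$ is the training sample. In particular, $G(0,k,w)$ is the largest expected gap of a learning algorithm whose average divergences and variances are at most $k$ and $w$. The coordinate $a$ accounts for rare samples. In the second, $\omega$ is the vector of signs and the sample is held fixed, so $\widehat G$ is empirical.

Let $o_j=\sup_{f,z,z'}|h_j(f)(z)-h_j(f)(z')|$ and $b_j=\max(o_j,1/n)$. Note that $b_j\le2$. For a posterior $\rho$, write $K_j=K_j(\rho,\pi)$ and
$$\ell=\log\frac1\beta+4J\log\frac{6\log n}\varepsilon,\qquad L_j=K_j+\ell,\qquad \alpha_j=\frac{b_j^2}{\varepsilon n},\qquad r(\rho)=\sum_{j=1}^J\frac{b_jL_j}{\varepsilon n}.$$
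The empirical and population budgets of $\rho$ are
$$\hat\kappa(\rho)=\big(\ell,\ (K_j+1)_j,\ (\rho\hat v_j+3\alpha_jL_j)_j\big),\qquad \kappa(\rho)=\big(\ell,\ (K_j+1)_j,\ (\rho v_j+6\alpha_jL_j)_j\big).$$
Our bound for the first $J$ levels is the empirical quantity
$$H_J(\rho)=c\,\widehat G\big(c^3\hat\kappa(\rho)\big)+21\,r(\rho). \tag{4}$$
We set $H_J(\rho)=\infty$ if $K_J=\infty$, and $H_0=0$.

**Theorem 2 (Transduction).** *Assume (T). With probability at least $1-\beta$, for every $\rho$ and every fixed depth $J$,*
$$\rho(P'_n-P_n)(f-f_0)\le\sqrt2\,H_J(\rho)+\frac{3.6}{\sqrt n}\sum_{j>J}\psi(\widetilde K_j,d_j^2).$$

**Theorem 3 (Induction).** *Assume (I). With probability at least $1-\beta$, for every $\rho$ and every fixed depth $J$,*
$$\rho(P-P_n)(f-f_0)\le H_J(\rho)+\frac{3.6}{\sqrt n}\sum_{j>J}\psi(\mathbb E'\widetilde K_j,\mathbb E'd_j^2).$$

The next result shows that $H_J$ leaves no constant factor to be gained, whatever the distribution, the class, the prior and the fixed chain.

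**Theorem 4 (Optimality).** *Let $J\ge1$ be a fixed depth. With probability at least $1-\beta$, every $\rho$ with $K_J<\infty$ satisfies*
$$\rho X\le H_J(\rho)\le c^2\,G\big(c^7\kappa(\rho)\big)+75\,r(\rho). \tag{5}$$
*On the same event, writing $\kappa(\rho)=(\ell,k,w)$, the following statements hold.*

*(a) The bound is nearly attained by a learning algorithm:*
$$H_J(\rho)\le c^2\,G(0,c^7k,c^7w)+3\sqrt{\ell/n}+75\,r(\rho).$$

*(b) Let $U:[0,\infty)^{1+2J}\to[0,\infty)$ be non-random, concave and nondecreasing. It may depend on $P$, $n$, $\mathcal F$, $\pi$ and the chain. Suppose that for each $x>0$, with probability at least $1-e^{-x}$, all $\nu$ with $K_J(\nu,\pi)<\infty$ satisfy*
$$\nu X\le U\big(x,(K_j(\nu,\pi))_j,(\nu v_j)_j\big).$$
*Then*
$$H_J(\rho)\le c^{10}\,U\big(\ell+\log(2/\varepsilon),k,w\big)+75\,r(\rho).$$

**Remark 1.** The choice $J=0$ gives back both theorems of Audibert and Bousquet, and $J$ may be selected after seeing the data. If $p_J(f)=f$ for all $f$, the sums over $j>J$ vanish and both bounds are empirical. Corollary 8 treats infinite chains.

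**Remark 2.** The correction to the $j$-th variance is negligible when $b_j^2L_j\ll\varepsilon n\,\rho v_j$. The remainder $r(\rho)$ has the form of the second-order term in Bernstein's inequality, and Proposition 9 shows that such a term is necessary. Theorem 4 concerns bounds that see the posterior through its divergences and variances. It makes no claim about bounds that use other information.

**Remark 3.** Using one prior for the fixed levels loses nothing relative to (3). Given non-random priors $\pi^{(j)}$, the mixture $\pi=\sum_j\pi^{(j)}/(j(j+1))$ satisfies $K_j(\rho,\pi)\le K_j(\rho,\pi^{(j)})+\log(j(j+1))$.

**Remark 4.** For the budgets in (4), the duality argument of Appendix A.4 gives
$$\widehat G(a,k,w)=\inf_{\tau,t_j>0,\ s_j\ge0}\Big\{\tau a+\sum_j(t_jk_j+s_jw_j)+\tau\log\mathbb E_\sigma e^{\Phi_\pi(R-\sum_js_j\hat v_j)/\tau}\Big\}.$$
Here $\Phi_\pi$ is computed by the recursion (6), with $T_j=t_j+\dots+t_J$. Any choice of the multipliers, including a data-dependent one, gives a valid bound.

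## 4. Discussion

### 4.1 Supremum Bounds

For a countable class, put
$$E_n=\mathbb E\sup_f(P-P_n)f,\qquad R_n=\mathbb E\sup_f\frac1n\sum_{i=1}^m\sigma_i\partial_if .$$
Classical symmetrization gives $E_n\le2R_n$. Let
$$\gamma_1=\inf\sup_f\sum_{j\ge0}2^j\operatorname{diam}A_j(f)$$
be Talagrand's functional for the uniform norm. Here $A_j(f)$ is the cell containing $f$, and the infimum runs over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. The lemmas behind Theorem 4 also yield the following comparison, proved in Appendix B.1.

**Proposition 5.** $\ \big|\sqrt{E_n}-\sqrt{R_n}\big|\le7\sqrt{\gamma_1/n}$.

The Rademacher average thus appears with constant one, and generic chaining is needed only for the error. Comparisons with a $\gamma_1$ error and an unspecified leading constant are classical (Talagrand, 2021).

### 4.2 Variance Bounds

Bounding $\widehat G$ one level at a time gives an expression shaped like (3), with empirical variances and a leading constant close to $\sqrt2$.

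**Corollary 6.** *For every sample and every $\rho$,*
$$H_J(\rho)\le c^4\sum_{j=1}^J\sqrt{\frac{2(L_j+1)\,\rho\hat v_j}n}+23\,r(\rho).$$

**Proof.** Let $R^{(j)}=n^{-1}\sum_i\sigma_i\partial_ih_j$, so that $\mathbb E_\sigma\exp(\lambda R^{(j)}-\lambda^2\hat v_j/(2n))\le1$. Consider a strategy respecting $(a,k,w)$. The joint law of the signs and the level-$j$ cell has divergence at most $a+k_j$ from the product of the uniform law and $\pi$. By (1), the gain from level $j$ is at most $\lambda w_j/(2n)+(a+k_j)/\lambda$ for each $\lambda>0$. Hence
$$\widehat G(a,k,w)\le\sum_j\sqrt{2(a+k_j)w_j/n}.$$
Insert $c^3\hat\kappa(\rho)$. Since $L_j\ge\ell\ge14$, we have $c^4\sqrt{6(L_j+1)\alpha_jL_j/n}\le2b_jL_j/(\varepsilon n)$, and the claim follows. ∎

### 4.3 Averaging

The sample is frozen in $\widehat G$, so this quantity can be bounded using nets constructed after seeing the data. For posteriors with finite divergence, no approximating sets have to be chosen in advance. Let $d_n$ be the distance in $L^2(P_n)$, and let $\mathcal N(u)$ be the covering number of $(\mathcal F,d_n)$ at radius $u$.

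**Corollary 7.** *Take $J=1$ and $\varepsilon=1/10$ in the definition of $\ell$. With probability at least $1-\beta$, for all $\rho$,*
$$\rho(P-P_n)(f-f_0)\le\frac C{\sqrt n}\int_0^{\sqrt{\rho d_n^2(f,f_0)}}\sqrt{\ell+\min\{K(\rho,\pi),\log\mathcal N(u)\}}\,du+C\,\frac{K(\rho,\pi)+\ell}n .$$

**Proof.** Let $\mathcal A_1$ consist of the singletons, and set $\hat d^2(f,f')=n^{-1}\sum_i(\partial_i(f-f'))^2\le2d_n^2(f,f')$. Fix a strategy respecting $(a,k,w)$. Starting from $f_0$, approximate $f$ in minimal $\hat d$-nets of radii $u_i=2^{-i}\sqrt w$, $i\ge1$.

The $i$-th increment has mean squared length at most $9u_i^2$, and it takes at most $\mathcal N(u_i/\sqrt2)^2$ values. Apply the argument of Corollary 6 to this increment, using as reference either the image of $\pi$ or the uniform law on its values. Its gain is at most
$$3u_i\sqrt{2\big(a+\min\{k,2\log\mathcal N(u_i/\sqrt2)\}\big)/n}.$$
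Since $R$ is Lipschitz for $\hat d$, summation gives
$$\widehat G(a,k,w)\le\frac C{\sqrt n}\int_0^{\sqrt w}\sqrt{a+\min\{k,\log\mathcal N(u)\}}\,du .$$
For the budget in (4), $\sqrt w\le C\sqrt{\rho d_n^2(f,f_0)}+C\sqrt{L_1/n}$. The integrand is nonincreasing and at most $C\sqrt{L_1}$, so Theorem 3 gives the result. ∎

An entropy integral truncated by an information term appears, in expectation, in Liu (2025). Here the integral is empirical and the bound is uniform over posteriors.

For example, suppose that $\log\mathcal N(u)\le C\log(e/u)$ and $K(\rho,\pi)=\sqrt n$, and fix $\beta$. Corollary 7 gives $O(\sqrt{\log\log n/n})$. With the same chain and prior, and distances of order one, (3) is of order $n^{-1/4}$. Partitions adapted to the double sample could improve (3), but they are not available to the learner in induction.

### 4.4 Data-dependent Bounds

A fixed infinite chain also admits an empirical bound.

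**Corollary 8.** *Assume (I), and suppose that every depth is fixed. Put*
$$L'_j=K_j+\log\frac{j(j+1)}\beta+4\log\frac{6\log n}\varepsilon .$$
*With probability at least $1-\beta$, for all $\rho$ and all $J\ge0$,*
$$\rho(P-P_n)(f-f_0)\le H_J(\rho)+\sum_{j>J:\ o_j>0}\Bigg(c^4\sqrt{\frac{2(L'_j+1)\rho\hat v_j}n}+\frac{23\,o_jL'_j}{\varepsilon n}\Bigg).$$

**Proof.** Apply Proposition 14 of Appendix A.5 at every depth. Apply it also to each single link $h_j/o_j$, with the single partition $\mathcal A_j$ and with $\beta/(j(j+1))$ in place of $\beta$, and then use Corollary 6. Links with $o_j=0$ have zero gap. The failure probabilities add up to at most $\beta/3+\beta/6$. Sum over the links and use (I). ∎

When the $o_j$ decrease fast enough, this bound is finite for point-mass posteriors and non-atomic priors, as (3) is. Unlike (3), it contains terms $o_jK_j/n$. These are the cost of being empirical.

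**Proposition 9.** *Let $o_1,\dots,o_J>0$ have sum at most one. Let $M_j\ge3$ be integers with $M_{j+1}\ge M_j^2$ and $\log M_J\le n$. There is a finite class with $f_0=0$, uniform prior $\pi$, and a fixed chain of depth $J$ with these oscillations, such that*
$$\log M_j\le K_j(\delta_f,\pi)\le3\log M_j\quad\text{for all }f,$$
*and with the following property.*

*Let $B(f)$ be any function of $f$ and the training sample such that, for every $P$, with probability at least $1-\beta$, we have $(P-P_n)f\le B(f)$ for all $f$. Then there exist $P$ and $f$ for which the right side of (3) at $\rho=\delta_f$ is almost surely zero, while*
$$B(f)\ge\frac1{9n}\sum_{j=1}^Jo_jK_j(\delta_f,\pi)$$
*with probability at least $1-\beta-\sum_jM_j^{-1/2}$.*

The proof is in Appendix B.2.

## 5. Conclusion and Perspectives

On a fixed chain, the training sample is enough to recover the best concave bound in terms of divergences and variances. The losses are a factor close to one, a Bernstein-type correction and an iterated logarithm per level in the confidence term.

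Some questions remain. We have not shown that the factor $1/\varepsilon$ in the remainder is needed. For levels that depend on the second sample, our bound is essentially that of Audibert and Bousquet. Finally, evaluating $\widehat G$ requires partition functions, and we have not studied the cost of computing them.

## Appendix A. Proof of the Main Results

We first describe the free energy dual to the divergence constraints (A.1), and approximate it by a quadratic form (A.2). We then compare $X$ with $R$ for fixed multipliers (A.3), and pass from multipliers to budgets (A.4 and A.5). Sections A.6 and A.7 finish the proofs.

Sections A.3 to A.5 use only three properties of the links. The link $h_j$ is $\mathcal B_j$-measurable in $f$. Its oscillation in $z$ is at most $b_j\in[1/n,2]$. The sum $g=\sum_{j\le J}h_j$ has oscillation at most $2$.

### A.1 The Multilevel Free Energy

Let $T_1\ge\dots\ge T_J>0$ be temperatures, where $T_j$ is a $\mathcal B_{j-1}$-measurable function with finitely many values. They will be constants except in Appendix B.1. For a bounded $\mathcal B_J$-measurable function $x$, define
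$$V_J=x,\qquad V_{j-1}=T_j\log\pi\big[e^{V_j/T_j}\mid\mathcal B_{j-1}\big],\qquad\Phi_\pi(x)=V_0. \tag{6}$$
Let $\pi_x$ have density $\prod_je^{(V_j-V_{j-1})/T_j}$ with respect to $\pi$. Multilevel Gibbs measures of this type were introduced into chained generalization bounds by Asadi and Abbe (2020).

**Lemma 10.** *For bounded $\mathcal B_J$-measurable $x$ and $\xi$,*
$$\Phi_\pi(x+\xi)-\Phi_\pi(x)=\Phi_{\pi_x}(\xi).$$
*If $T_j=t_j+\dots+t_J$ with constants $t_j>0$, then*
$$\Phi_\pi(x)=\max_\nu\Big\{\nu x-\sum_jt_jK_j(\nu,\pi)\Big\},$$
*and the maximum is attained at $\pi_x$.*

**Proof.** The $j$-th factor of the density has conditional mean one given $\mathcal B_{j-1}$. Hence, for $\mathcal B_j$-measurable $Y$,
$$\pi_x[Y\mid\mathcal B_{j-1}]=\pi\big[Ye^{(V_j-V_{j-1})/T_j}\mid\mathcal B_{j-1}\big].$$
It follows that the difference between the sequences (6) for $x+\xi$ and for $x$ satisfies (6) under $\pi_x$, with terminal value $\xi$. This is the first claim.

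The chain rule and the conditional form of (1) give, when $K_J(\nu,\pi)<\infty$,
$$\nu V_j-\nu V_{j-1}\le T_j\big(K_j(\nu,\pi)-K_{j-1}(\nu,\pi)\big),$$
with equality at $\nu=\pi_x$. Sum over $j$. ∎

### A.2 Quadratic Approximation at Any Depth

If $Y$ takes values in an interval of length $\lambda T$, with $\lambda\le1/2$, then
$$\Big(1-\frac\lambda3\Big)\frac{\operatorname{Var}Y}{2T}\le T\log\mathbb Ee^{Y/T}-\mathbb EY\le\Big(1+\frac\lambda2\Big)\frac{\operatorname{Var}Y}{2T}. \tag{7}$$
Indeed, the middle term is $T^{-1}\int_0^1(1-s)\operatorname{Var}^{(s)}Y\,ds$, where $\operatorname{Var}^{(s)}$ is the variance under the law tilted by $e^{sY/T}$. The density of that law lies between $e^{-s\lambda}\ge1-s\lambda$ and $e^{s\lambda}\le1+\frac32s\lambda$, and so does the ratio of the variances.

Inequality (7) is a familiar self-concordance estimate; compare Bach (2010). The next lemma extends it to the whole recursion with constants that do not depend on $J$.

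**Lemma 11.** *Let $0<\eta\le1/4$, and let $\nu$ be a distribution on $\mathcal F$. Suppose that $\xi$ is $\mathcal B_J$-measurable and, for each $j$, oscillates by at most $\eta T_j$ on each cell of $\mathcal A_{j-1}$. Put*
$$M_j=\nu[\xi\mid\mathcal B_j],\qquad D=\Phi_\nu(\xi)-\nu\xi,\qquad q_\nu(\xi)=\sum_{j=1}^J\nu\frac{(M_j-M_{j-1})^2}{2T_j}.$$
*Then $0\le D\le\eta\sqrt{\operatorname{Var}_\nu\xi}$, and*
$$(1-\eta)^2D\le q_\nu(\xi)\le(1+\eta)^2D .$$

**Proof.** Write $\mathbb E_j$ and $\operatorname{Var}_j$ for the mean and variance under $\nu$ given $\mathcal B_j$. Let $(V_j)$ be the recursion (6) for $\xi$ under $\nu$. Put $W_j=V_j-M_j$ and $\varsigma_j=\sqrt{\operatorname{Var}_j\xi}$. Jensen's inequality gives $W_j\ge0$, and the hypothesis gives $\varsigma_{j-1},\varsigma_j\le\eta T_j/2$.

*Step 1: $W_j\le\eta\varsigma_j$.* This holds for $j=J$. Assume it for $j$, and set $Y=M_j+\eta\varsigma_j\ge V_j$. By the Cauchy-Schwarz inequality and the decomposition of variance,
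$$\begin{aligned}\operatorname{Var}_{j-1}Y&\le(1+\eta^2)\big(\operatorname{Var}_{j-1}M_j+\operatorname{Var}_{j-1}\varsigma_j\big)\\&=(1+\eta^2)\big(\varsigma_{j-1}^2-(\mathbb E_{j-1}\varsigma_j)^2\big)\\&\le\tfrac{17}{16}\,\eta T_j\,(\varsigma_{j-1}-\mathbb E_{j-1}\varsigma_j).\end{aligned}$$
On a cell of $\mathcal A_{j-1}$, the range of $Y$ has length at most $T_j/2$. By (7),
$$V_{j-1}\le M_{j-1}+\eta\,\mathbb E_{j-1}\varsigma_j+\tfrac{85}{128}\,\eta\,(\varsigma_{j-1}-\mathbb E_{j-1}\varsigma_j)\le M_{j-1}+\eta\varsigma_{j-1}.$$
This completes the induction. In particular, $D=W_0\le\eta\varsigma_0$ and $W_{j-1}\le\eta^2T_j/2$.

*Step 2: the sequence $W$ is small.* On adapted sequences, define the seminorm
$$\|Y\|^2=\sum_{j=1}^J\nu\frac{\operatorname{Var}_{j-1}Y_j}{2T_j},$$
so that $\|M\|^2=q_\nu(\xi)$. Let
$$e_j=V_{j-1}-\mathbb E_{j-1}V_j=W_{j-1}-\mathbb E_{j-1}W_j .$$
Then $e_j\ge0$ and $\sum_j\nu e_j=D$. Moreover,
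$$\operatorname{Var}_{j-1}W_j=\mathbb E_{j-1}W_j^2-(W_{j-1}-e_j)^2\le\mathbb E_{j-1}W_j^2-W_{j-1}^2+\eta^2T_je_j .$$
Since $W_J=0$ and the temperatures decrease, summation by parts gives
$$\sum_{j=1}^J\frac{W_j^2-W_{j-1}^2}{T_j}=-\frac{W_0^2}{T_1}+\sum_{j=1}^{J-1}W_j^2\Big(\frac1{T_j}-\frac1{T_{j+1}}\Big)\le0 .$$
Therefore $\|W\|^2\le\eta^2D/2$.

*Step 3: conclusion.* On a cell of $\mathcal A_{j-1}$, the function $V_j$ stays between the infimum and the supremum of $\xi$ on that cell. Applying (7) to each $e_j$ gives
$$(1-\eta/3)\|V\|^2\le D\le(1+\eta/2)\|V\|^2,$$
and hence $\big|\|V\|-\sqrt D\big|\le\eta\sqrt D/4$. As $M=V-W$,
$$\big|\|M\|-\sqrt D\big|\le\big(\tfrac14+\tfrac1{\sqrt2}\big)\eta\sqrt D\le\eta\sqrt D. \qquad∎$$

### A.3 Replacing Observations by Signs

Until the end of Appendix A, let $\eta=\varepsilon/4$. Let $\theta=(\tau,t,s)\in[0,\infty)^{1+2J}$ be multipliers for the costs in Definition 1, with the true variances $u=v$. Define
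$$\Lambda_\theta(Y)=\sup\{\text{gain}-\langle\theta,\text{costs}\rangle\},$$
the supremum being over strategies with finite costs. This is nonincreasing in $\theta$, and
$$\Gamma(Y,v;\kappa)\le\langle\theta,\kappa\rangle+\Lambda_\theta(Y). \tag{8}$$
When $\tau$ and the $t_j$ are positive, take $T_j=t_j+\dots+t_J$. Lemma 10 and (1) then give
$$\Lambda_\theta(Y)=\tau\log\mathbb E_\mu\Psi(Y),\qquad\Psi(x)=\exp\Big(\Phi_\pi\big(x-\textstyle\sum_js_jv_j\big)/\tau\Big). \tag{9}$$
For $Y=R$ the expectation is over the signs only. Let $\theta_0$ have the coordinates
$$\tau_0=\frac{16\sum_jb_j}{\varepsilon n},\qquad t_{0,j}=\frac{16b_j}{\varepsilon n},\qquad s_{0,j}=\frac1n .$$

**Lemma 12.** *Fix $\theta\ge\theta_0$. Each of the inequalities*
$$\Lambda_\theta(X/c)\le\Lambda_\theta(R)+\eta\tau\ell,\qquad\qquad\Lambda_\theta(R/c)\le\Lambda_\theta(X)+\eta\tau\ell$$
*holds with probability at least $1-e^{-\ell}$. The same is true with $X'=(P'_n-P_n)g/\sqrt2$ in place of $X$.*

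The proof uses Lindeberg's replacement method, which Chatterjee (2005), among others, applied to free energies. Because Lemma 11 has only a relative error, the successive replacements produce a supermartingale.

**Proof.** Write $X=\sum_{i\le m}\xi_i$ and $R=\sum_{i\le m}\zeta_i$, where
$$\xi_i=\frac{2Pg-g(Z_{2i-1})-g(Z_{2i})}n,\qquad\zeta_i=\frac{\sigma_i\partial_ig}n .$$
These centered random functions on $\mathcal F$ have the same covariance kernel. The contribution of level $j$ to either one is at most $2b_j/n\le\eta t_j/2$ in absolute value. They therefore satisfy the hypothesis of Lemma 11, and they are bounded by $\eta\tau/2$. The increments of $X'$, grouped in the same pairs, have the same covariance and obey the same bounds. It suffices to treat $X$.

*One increment.* Fix $x$, and let $\nu=\pi_{x-\sum_js_jv_j}$. For a function $\xi$ with the bounds just described, put $y=\nu\xi/\tau$ and $D=\Phi_\nu(\xi)-\nu\xi$. By Lemma 10,
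$$\mathcal E_x(\xi):=\frac{\Psi(x+\xi)}{\Psi(x)}-1-y=(e^y-1-y)+(e^{y+D/\tau}-e^y).$$
Both $y$ and $y+D/\tau$ lie in $[-\eta/2,\eta/2]$. Thus $\mathcal E_x(\xi)$ is within a factor $e^{\pm\eta/2}$ of $y^2/2+D/\tau$. Lemma 11 gives $D/\tau\le\eta^2/2$ and shows that
$$0\le\mathcal E_x(\xi)\le\eta^2,\qquad e^{-3\eta}\bar q_x(\xi)\le\mathcal E_x(\xi)\le e^{3\eta}\bar q_x(\xi), \tag{10}$$
where $\bar q_x(\xi)=y^2/2+q_\nu(\xi)/\tau$. This is a quadratic form in $\xi$, so equality of covariances gives $\mathbb E\bar q_x(\xi_i)=\mathbb E\bar q_x(\zeta_i)$.

*Interpolation.* Let $(\xi_i^*)$ be an independent copy of $(\xi_i)$, and let $\mathbb E^*$ integrate this copy and the signs. For the first inequality, put
$$I_i=\mathbb E^*\Psi\Big(\sum_{l\le i}\zeta_l+\sum_{l>i}\xi_l^*/c\Big),\qquad x_i=\sum_{l<i}\zeta_l+\sum_{l>i}\xi^*_l/c .$$
Then $\tau\log I_0=\Lambda_\theta(X/c)$ and $\tau\log I_m=\Lambda_\theta(R)$. The linear terms vanish under $\mathbb E^*$, so $I_i/I_{i-1}=(1+A_i)/(1+B_i)$, where
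$$A_i=\frac{\mathbb E^*[\Psi(x_i)\mathcal E_{x_i}(\zeta_i)]}{\mathbb E^*\Psi(x_i)},\qquad B_i=\frac{\mathbb E^*[\Psi(x_i)\mathcal E_{x_i}(\xi_i^*/c)]}{\mathbb E^*\Psi(x_i)} .$$
Both lie in $[0,\eta^2]$, and $B_i$ depends only on the first $i-1$ pairs of observations. Let $\bar A_i$ be the conditional mean of $A_i$ given those pairs. Since $c^2\ge e^{7\eta}$, (10) gives
$$\bar A_i\ge c^2e^{-6\eta}B_i\ge e^\eta B_i .$$
For $0\le A\le\eta^2$, Taylor's formula gives
$$(1+A)^{-1/\eta}\le1-\big(1-\eta(1+\eta)/2\big)A/\eta\le1-e^{-\eta}A/\eta .$$
The conditional mean of $(I_{i-1}/I_i)^{1/\eta}$ is therefore at most $\exp((B_i-e^{-\eta}\bar A_i)/\eta)\le1$. Hence $\mathbb E(I_0/I_m)^{1/\eta}\le1$, and Markov's inequality proves the first claim.

For the second inequality, divide the $\zeta_l$ by $c$ instead of the $\xi_l^*$. Now $\bar A_i\le e^{-\eta}B_i$. For $A,B\in[0,\eta^2]$ we have
$$(1+A)^{1/\eta}\le1+(1+0.6\eta)A/\eta,\qquad(1+B)^{-1/\eta}\le e^{-(1-\eta^2)B/\eta}.$$
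As $\eta\le1/40$, we also have $(1+0.6\eta)e^{-\eta}\le1-\eta^2$. Thus $\mathbb E(I_m/I_0)^{1/\eta}\le1$, and Markov's inequality applies again. ∎

### A.4 From Multipliers to Budgets

Let $\Theta$ be the product grid in which each coordinate is the corresponding coordinate of $\theta_0$ multiplied by some $c^i$, with $0\le i\le\lceil5\log n/\log c\rceil$. With $N=6\varepsilon^{-1}\log n\ge41$, we have $|\Theta|\le N^{2J+1}$.

**Lemma 13.** *Let $Y$ be $X$ or $R$. Suppose that $\kappa=(a,k,w)$ satisfies $a\ge1$, $k_j\ge K_j(\rho,\pi)+1$ and $w_j\ge\rho v_j+\alpha_j$ for some $\rho$. Then*
$$\min_{\theta\in\Theta}\{\langle\theta,\kappa\rangle+\Lambda_\theta(Y)\}\le\Gamma(Y,v;c\kappa)+\langle\theta_0,\kappa\rangle .$$

**Proof.** Regard a strategy as a joint law of $(\omega,f)$. The gain and the variance costs are linear in this law, and $K(Q,\mu)$ is convex. The cost $\mathbb E_QK_j(\nu_\omega,\pi)$ is also convex, being the divergence of the joint law from $Q\otimes\pi$ after restriction of $f$ to $\mathcal B_j$.

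The constant strategy $Q=\mu$, $\nu_\omega=\rho$ has gain zero and costs strictly below $\kappa$. A concave program with finitely many convex constraints, a finite value and a strictly feasible point has an optimal nonnegative multiplier and no duality gap (Luenberger, 1969, Chapter 8). So there is $\theta^*\ge0$ with
$$\langle\theta^*,c\kappa\rangle+\Lambda_{\theta^*}(Y)=\Gamma(Y,v;c\kappa)\le2 .$$
The constant strategy also shows that $\langle\theta^*,\kappa\rangle+\Lambda_{\theta^*}(Y)\ge0$. Subtracting gives $\langle\theta^*,\kappa\rangle\le2/\varepsilon$.

It follows that $\tau^*,t_j^*\le2/\varepsilon$ and $s_j^*\le2n/b_j^2\le2n^3$, so $\theta^*\le n^5\theta_0$. Rounding upward yields $\theta\in\Theta$ with $\theta^*\le\theta\le c\theta^*+\theta_0$. Since $\Lambda_\theta\le\Lambda_{\theta^*}$, this $\theta$ satisfies the claim. ∎

### A.5 The Fixed Levels

**Proposition 14.** *For each fixed depth $J\ge1$, outside an event of probability $\beta/(3J(J+1))$, both inequalities in (5) hold for all $\rho$ with $K_J<\infty$. The statement that $\rho X'\le H_J(\rho)$ for all $\rho$ has the same bound on its failure probability.*

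**Proof.** *The good event.* For each $\theta\in\Theta$, we require the two inequalities of Lemma 12, and
$$\tau\log\Psi(X/c)\le\Lambda_\theta(X/c)+\tau\ell. \tag{11}$$
By (9) and Markov's inequality, (11) fails with probability at most $e^{-\ell}$.

Next, $n\hat v_j/b_j^2$ is a sum of independent $[0,1]$-valued variables, and its mean is $nv_j/b_j^2$. Hence, for real $\lambda$,
$$\mathbb E\exp\big(n(\lambda\hat v_j-(e^\lambda-1)v_j)/b_j^2\big)\le1 .$$
Apply (2) with $\lambda=\varepsilon$ and with $\lambda=\log(1-\varepsilon)$. Except with probability $2Je^{-\ell}$, for all $\nu$ and $j\le J$,
$$\nu\hat v_j\le c\,\nu v_j+\alpha_j(K_j(\nu,\pi)+\ell),\qquad\nu v_j\le c\,\nu\hat v_j+\alpha_j(K_j(\nu,\pi)+\ell). \tag{12}$$
The total failure probability is at most
$$4N^{2J+1}e^{-\ell}=4\beta N^{1-2J}\le\frac\beta{3J(J+1)} .$$
The rest of the argument is deterministic.

*Validity.* Fix $\rho$, and set $\kappa_1=(c\ell,(K_j+1)_j,(\rho v_j+\alpha_j)_j)$. Lemma 10, (11) and Lemma 12 give, for every $\theta\in\Theta$,
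$$\rho X/c\le\sum_j(t_jK_j+s_j\rho v_j)+(1+\eta)\tau\ell+\Lambda_\theta(R)\le\langle\theta,\kappa_1\rangle+\Lambda_\theta(R).$$
By Lemma 13,
$$\rho X\le c\,\Gamma(R,v;c\kappa_1)+c\langle\theta_0,\kappa_1\rangle .$$
Using $\ell\ge14$, $b_j\le2\le n$ and $v_j\le b_j^2/4$, the last term is at most
$$\frac c{\varepsilon n}\sum_jb_j\big(16c\ell+16K_j+17.05\big)\le21\,r(\rho).$$
Now take a strategy that respects $c\kappa_1$ for the weights $v$. Apply (12), first to each $\nu_\sigma$ and then to $\rho$. The cost of the strategy for the weight $\hat v_j$ is at most
$$c^2(\rho v_j+\alpha_j)+\alpha_j\big(c(K_j+1)+\ell\big)\le c^3(\rho\hat v_j+3\alpha_jL_j).$$
Thus $\Gamma(R,v;c\kappa_1)\le\widehat G(c^3\hat\kappa(\rho))$, which proves $\rho X\le H_J(\rho)$. Replacing $X$ by $X'$ in the good event proves the assertion about $X'$.

*The converse.* By (12), a strategy that respects $c^3\hat\kappa(\rho)$ for the weights $\hat v$ has $v_j$-cost at most
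$$c^4(\rho\hat v_j+3\alpha_jL_j)+\alpha_j\big(c^3(K_j+1)+\ell\big)\le c^5(\rho v_j+6\alpha_jL_j).$$
So, by (8) and the second inequality of Lemma 12, for every $\theta\in\Theta$,
$$c^{-1}\widehat G\big(c^3\hat\kappa(\rho)\big)\le\Gamma\big(R/c,v;c^5\kappa(\rho)\big)\le\langle\theta,c^6\kappa(\rho)\rangle+\Lambda_\theta(X).$$
Lemma 13, applied to $X$ and the budget $c^6\kappa(\rho)$, gives
$$H_J(\rho)\le c^2G\big(c^7\kappa(\rho)\big)+c^8\langle\theta_0,\kappa(\rho)\rangle+21\,r(\rho).$$
Finally, $\langle\theta_0,\kappa(\rho)\rangle\le24\,r(\rho)$ and $24c^8+21\le75$. ∎

### A.6 The Remaining Levels: Proof of Theorems 2 and 3

This step follows Audibert and Bousquet (2007), with a slightly different tuning. Invariance under exchanges and the inequality $\cosh x\le e^{x^2/2}$ give, as in their Lemma 9,
$$\mathbb E\,\pi^{(j)}\exp\big(\lambda(P'_n-P_n)h_j-2\lambda^2P_{2n}h_j^2/n\big)\le1 .$$
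Apply (2) with $\lambda_i=\sqrt{n/2}\,e^{(i-1)/2}$ and failure probability $2\beta/(3j(j+1)i(i+1))$, for $i,j\ge1$. With probability at least $1-2\beta/3$, for all $i$, $j$ and $\rho$,
$$\rho(P'_n-P_n)h_j\le\frac{2\lambda_id_j^2}n+\frac{\widetilde K_j+\log(3/2)+2\log(i+1)}{\lambda_i}. \tag{13}$$
Abbreviate $K=\widetilde K_j\ge1$ and $d^2=d_j^2\le1$. We may assume that $d>0$ and $K<\infty$. Let $\lambda_*=\sqrt{nK/(2d^2)}\ge\lambda_1$, and take the first $i$ with $\lambda_i\ge\lambda_*$. Then
$$y=\lambda_i/\lambda_*\in[1,\sqrt e],\qquad i+1\le3+\log(K/d^2)\le\log(4e^2K/d^2).$$
The right side of (13) is at most
$$\sqrt2\Big(y+\frac{1.41}y\Big)\sqrt{\frac{Kd^2}n}+2\sqrt{\frac{2d^2}{nK}}\log\log\frac{4e^2K}{d^2}\le\frac{3.6}{\sqrt n}\,\psi(K,d^2).$$

For induction, let $\Xi$ be the logarithm of the $\pi^{(j)}$-integral in the first display. Jensen's inequality gives $\mathbb Ee^{\mathbb E'\Xi}\le1$. Take $\mathbb E'$ in (1) before applying Markov's inequality. This yields (13) with $P$, $\mathbb E'd_j^2$ and $\mathbb E'\widetilde K_j$ in place of $P'_n$, $d_j^2$ and $\widetilde K_j$, and the same tuning applies.

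Proposition 14 holds at all fixed depths simultaneously, except with probability $\beta/3$. Write
$$f-f_0=\big(p_J(f)-f_0\big)+\sum_{J<j\le J'}h_j(f)+\big(f-p_{J'}(f)\big).$$
Add the bounds and let $J'\to\infty$, using (T) or (I). ∎

### A.7 Proof of Theorem 4

Inequality (5) is Proposition 14. Write $(a',k',w')=c^7\kappa(\rho)$.

(a) The duality argument of Lemma 13, with $Q=\mu$ held fixed, gives
$$G(0,k',w')=\inf_{t_j>0,\ s_j\ge0}\Big\{\sum_j(t_jk'_j+s_jw'_j)+\mathbb E\,\Phi_\pi\big(X-\textstyle\sum_js_jv_j\big)\Big\}.$$
Changing one observation changes $X$ by at most $2/n$ uniformly in $f$, and so changes the free energy by at most $2/n$. The exponential form of the bounded differences inequality then gives
$$\Lambda_\theta(X)\le\mathbb E\,\Phi_\pi\big(X-\textstyle\sum_js_jv_j\big)+\dfrac1{2n\tau}.$$
Use (8) and optimize the multipliers to obtain
$$G(a',k',w')\le G(0,k',w')+\sqrt{2a'/n}.$$
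Since $c^2\sqrt{2c^7}\le3$, claim (a) follows.

(b) For each rational $x>0$, take an event of probability at least $1-e^{-x}$ on which the assumed bound holds at level $x$. Let $x_*$ be the infimum of those $x$ whose event contains the sample. Then $\mathbb P(x_*>x)\le e^{-x}$, so $\mathbb Ee^{x_*/c}\le c/\varepsilon$.

By (1), any strategy respecting $(a',k',w')$ has $\mathbb E_Qx_*\le c(a'+\log(c/\varepsilon))$. By monotonicity, the assumed bound holds at every level above $x_*$. Since $c<2$, Jensen's inequality gives
$$G(a',k',w')\le U\big(c(a'+\log(2/\varepsilon)),k',w'\big).$$
A nonnegative concave function on the orthant satisfies $U(\lambda\kappa)\le\lambda U(\kappa)$ for $\lambda\ge1$. The right side is therefore at most $c^8U(\ell+\log(2/\varepsilon),k,w)$. Insert this in (5). ∎

## Appendix B. Additional Material

### B.1 Proof of Proposition 5

Passing to an increasing sequence of finite subclasses, we may assume that $\mathcal F$ is finite, and also that $\gamma_1>0$. Take optimal partitions, ending with the singletons at some level $J$. Let $\pi$ divide the mass of each cell equally among its children. For $0<\eta\le1/4$, put
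$$T_j=\frac{4\operatorname{diam}A_{j-1}(f)}{\eta n}.$$
To keep the temperatures positive, add a constant and let it tend to zero at the end. Following (6) along the cells of a maximizer of $x$ gives
$$\max x-\frac{6\gamma_1}{\eta n}\le\Phi_\pi(x)\le\max x,$$
because step $j$ loses at most $T_j2^j\log2$.

Define $\xi_i$ and $\zeta_i$ as in Lemma 12, with $f$ in place of $g$. They are centered, have the same covariance, and satisfy the hypothesis of Lemma 11. Let $\lambda=(1-\eta)/(1+\eta)$. For every fixed $x$, Lemmas 10 and 11 give
$$\mathbb E\Phi_\pi(x+\lambda\xi_i)\le\Phi_\pi(x)+\frac{\mathbb Eq_{\pi_x}(\xi_i)}{(1+\eta)^2}\le\mathbb E\Phi_\pi(x+\zeta_i).$$
The same holds with $\xi_i$ and $\zeta_i$ interchanged. Replace the increments one at a time. With $M=\max(E_n,R_n)$ and $\lambda\ge1-2\eta$, we obtain
$$|E_n-R_n|\le2\eta M+\frac{6\gamma_1}{\eta n}.$$
If $M\ge48\gamma_1/n$, choose $\eta=\sqrt{3\gamma_1/(nM)}$ and divide by $\sqrt M$. This gives $|\sqrt{E_n}-\sqrt{R_n}|\le4\sqrt{3\gamma_1/n}$. Otherwise $\sqrt M$ itself is below this value. ∎

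### B.2 Proof of Proposition 9

Let the observations be binary arrays $z=(z_{j,l})$, with $1\le j\le J$ and $1\le l\le M_j$, and set $z_{j,0}=0$. For $i\in\prod_j\{0,\dots,M_j\}$, define
$$f_i(z)=\sum_jo_jz_{j,i_j}.$$
A cell of $\mathcal A_j$ fixes $i_1,\dots,i_j$, and its representative has the remaining indices equal to zero. The links are $o_jz_{j,i_j}$, and
$$K_j(\delta_f,\pi)=\sum_{l\le j}\log(M_l+1)\in[\log M_j,\,3\log M_j].$$

Define $q_j$ by $(1-q_j)^n=M_j^{-1/2}$, so that $q_j\ge(\log M_j)/(3n)$. For $I\in\prod_j\{1,\dots,M_j\}$, let $P_I$ set each $z_{j,I_j}$ to zero and make the other coordinates independent, with mean $q_j$ at level $j$. All links of $f_I$ vanish $P_I$-almost surely. The right side of (3) at $\delta_{f_I}$ is therefore zero.

Draw $I$ uniformly, and then draw the sample from $P_I$. Let $N_j$ be the set of $l\ge1$ such that coordinate $(j,l)$ vanishes on the whole sample. Given the sample, $I$ is uniform on $\prod_jN_j$. The variable $|N_j|-1$ is binomial with parameters $M_j-1$ and $M_j^{-1/2}$, so $\mathbb E|N_j|^{-1}\le M_j^{-1/2}$.

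Put $\Delta=\sum_jo_jq_j$. If some $i\in\prod_jN_j$ has $B(f_i)<\Delta$, let $\hat\imath$ be the first such index in a fixed order. It is a function of the sample. Unless $\hat\imath_j=I_j$ for some $j$, we have $(P_I-P_n)f_{\hat\imath}=\Delta$, and the bound fails. Since $I$ itself belongs to $\prod_jN_j$,
$$\mathbb P\big(B(f_I)<\Delta\big)\le\beta+\sum_jM_j^{-1/2}.$$
This inequality holds conditionally on at least one value of $I$. Finally, $\Delta\ge\sum_jo_jK_j(\delta_{f_I},\pi)/(9n)$. ∎
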